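\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\grad}{\nabla}
\newcommand{\Ts}{\mathcal T_\star}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Accelerated SCAFFOLD under Hessian Similarity:\\ The Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local steps save communication in federated learning when the clients' losses have similar curvature. For convex $L$-smooth losses with averaged Hessian similarity $\delta$, \citet{tovmasyan2026} recently found the exact rate of SCAFFOLD with a constant stepsize. We find the exact rate of the problem itself, over all randomized algorithms. With $N$ clients, $R$ rounds, $K$ local steps, gradient variance $\sigma^2$ and initial distance $D$, it is the smaller of $LD^2$ and
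\[
 \Bigl(\frac{L}{K^2}+\delta\Bigr)\frac{D^2}{R^2}+\frac{\sigma D}{\sqrt{NKR}}
 +\min\Bigl\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt{KR}}\Bigr\},
\]
up to universal constants. An accelerated variant of SCAFFOLD attains this rate under the same assumptions and with the same numbers of exchanges and stochastic gradients. It lowers the number of rounds needed for accuracy $\varepsilon$ from order $\delta D^2/\varepsilon$ to order $\sqrt{\delta D^2/\varepsilon}$, and it removes a logarithm from the noise term. The matching lower bound has no logarithmic loss. For identical clients, it proves a conjecture of Woodworth, Bullins, Shamir and Srebro (2021).
\end{abstract}

\section{Introduction}

In federated optimization, an exchange with the server usually costs far more than a gradient evaluation, so clients take many steps between exchanges. When their objectives differ, these steps pull them toward different solutions. SCAFFOLD \citep{karimireddy2020} counters this drift by adding to each local gradient an estimate of the gap between the global and local gradients. The estimate stays accurate over long distances if the gap varies slowly. The Hessian similarity constant $\delta$ measures this variation.

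\citet[Theorem~1]{tovmasyan2026} quantified the resulting gain for convex objectives. They showed that SCAFFOLD with minibatch controls has expected objective gap at most $200\min\{LD^2,\mathcal T\}$, where
\begin{equation}
 \mathcal T=\max\Bigl\{\frac LK,\delta\Bigr\}\frac{D^2}{R}+\frac{\sigma D}{\sqrt{NKR}}
 +\min\Bigl\{\Bigl(\frac{L\sigma^2D^4}{KR^2}\Bigr)^{1/3},\frac{\sigma D\sqrt\kappa}{\sqrt{KR}}\Bigr\}
 \label{eq:old}
\end{equation}
and $\kappa=\log\bigl(e+LD\sqrt K/(\sigma\sqrt R)\bigr)$. They also showed that no constant stepsize gives a better order. A better guarantee therefore requires a change in the method.

Two special cases suggest how much can be gained. With exact gradients, Acc-S-DANE \citep{jiang2024sdane} needs only $\mathcal O(\sqrt{\delta D^2/\varepsilon})$ rounds. With identical clients, \citet{woodworth2021} determined the optimal stochastic rate up to a factor $\log^2N$. Neither result covers clients that are heterogeneous and have only stochastic gradients.

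We settle this general case. Algorithm~\ref{alg:main} adds momentum to SCAFFOLD on the clients and on the server, and estimates the controls at a prediction of the next starting point. Its guarantee is never larger than $200\min\{LD^2,\mathcal T\}$, and no algorithm can improve on it by more than a universal constant.

\subsection{Summary of contributions}

\begin{itemize}
\item \textbf{A faster rate under the same assumptions.} Theorem~\ref{thm:upper} reduces the first term of \eqref{eq:old} by a factor of at least $R$. It reduces the two branches of the last term by factors of at least $R^{1/3}$ and $\sqrt\kappa$, and it keeps the statistical term. The method uses one exchange and $2K$ stochastic gradients per client in each round, and no exact gradients.

\item \textbf{Optimality among all algorithms.} Theorem~\ref{thm:lower} matches this rate for arbitrary randomized algorithms, for all $N\ge2$, $K,R\ge1$, $\sigma\ge0$ and $0\le\delta\le L$.

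\item \textbf{Identical clients.} The same theorem removes the factor $\log^2N$ from the lower bound of \citet{woodworth2021}, as conjectured in Section~4 of that paper (Corollary~\ref{cor:conj}).
\end{itemize}

\subsection{Related work}

\paragraph{SCAFFOLD and local SGD.}
The first similarity-based analysis of SCAFFOLD concerned quadratics \citep{karimireddy2020}. \citet{luo2025} treated weakly convex losses with a coefficient $\sqrt{L\delta}$, and \citet{tovmasyan2026} obtained \eqref{eq:old}. We adopt the setting of the latter paper. Local SGD without controls also benefits from similarity \citep{patel2026}, but its rate depends in addition on the local gradients at the minimizer.

\paragraph{Acceleration under similarity.}
DANE+ and FedRed \citep{jiang2024fedred} need $\mathcal O(\delta D^2/\varepsilon)$ rounds under averaged similarity, and Acc-S-DANE \citep{jiang2024sdane} needs the square root of this number. These methods permit stochastic local solvers, but their corrections use exact gradients.

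Gradient sliding \citep{lan2016,lanouyang2022} separates the oracle costs of the terms of a sum, and stochastic versions exist \citep{lan2016,nguyen2026}. \citet{kovalev2022} apply sliding to $f=f_1+(f-f_1)$ and obtain optimal deterministic rates. That splitting depends on the similarity constant of a single client, which can be of order $\sqrt N\delta$ for every client at once. An example is $f_i(x)=Lx_i^2/2$. \citet{bylinkin2024} study a client-sampling variant for strongly convex problems, with an additional gradient-similarity assumption. Table~\ref{tab:main} compares the closest guarantees.

\paragraph{Lower bounds.}
\citet{arjevani2015} proved the $\sqrt{\delta D^2/\varepsilon}$ communication bound for algorithms that obey a span condition. For identical clients and arbitrary randomized algorithms, \citet[Theorem~1]{woodworth2021} proved a lower bound of order
\begin{equation}
 \frac{LD^2}{K^2R^2}+\min\Bigl\{LD^2,\frac{\sigma D}{\sqrt{NKR}}\Bigr\}
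 +\min\Bigl\{\frac{LD^2}{R^2\log^2N},\frac{\sigma D}{\sqrt{KR}}\Bigr\}.
 \label{eq:wbss}
\end{equation}
The same squared logarithm appears in the recent lower bounds of \citet{novoselov2026} for interpolation problems. Section~\ref{sec:optimality} explains where it comes from and how we avoid it.

\section{Preliminaries}

The $N$ clients jointly minimize
\[
 f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal D_i}[f_i(x;\xi)],\qquad x\in\R^d.
\]
We are given a point $x^0$ and a number $D>0$ such that some minimizer $x^\star$ of $f$ satisfies $\norm{x^0-x^\star}\le D$. Write $f^\star=f(x^\star)$, $h_i=f_i-f$ and $[n]=\{1,\dots,n\}$.

\begin{assumption}[Local convexity and smoothness]\label{ass:smooth}
Each $f_i$ is convex and has an $L$-Lipschitz gradient, where $L>0$.
\end{assumption}

\begin{assumption}[Averaged Hessian similarity]\label{ass:sim}
For all $x,y\in\R^d$,
\[
 \frac1N\sum_{i=1}^N\norm{\grad h_i(x)-\grad h_i(y)}^2\le\delta^2\norm{x-y}^2 .
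\]
\end{assumption}

The left side is the variance of $\grad f_i(x)-\grad f_i(y)$ over $i$. Assumption~\ref{ass:smooth} therefore implies this inequality with $\delta=L$, and we take $0\le\delta\le L$ throughout without loss of generality.

\begin{assumption}[Stochastic gradients]\label{ass:oracle}
An oracle call by client $i$ at $x$ returns $\grad f_i(x;\xi)$ for a fresh independent sample $\xi\sim\mathcal D_i$. For every $x$, this vector has mean $\grad f_i(x)$, and $\E\norm{\grad f_i(x;\xi)-\grad f_i(x)}^2\le\sigma^2$.
\end{assumption}

These are the assumptions under which \eqref{eq:old} was proved.

\subsection{Accelerated SCAFFOLD with predicted controls}

Algorithm~\ref{alg:main} has an effective local stepsize $\alpha$ and a server stepsize $\gamma$. It uses the weights
\begin{equation}
 \tau_j=\frac2{j+1},\qquad b_k=\frac{2k}{K(K+1)},\qquad B_k=\sum_{j=1}^kb_j=\frac{k(k+1)}{K(K+1)}.
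 \label{eq:weights}
\end{equation}

\begin{algorithm}[t]
\caption{Accelerated SCAFFOLD with predicted controls}
\label{alg:main}
\begin{algorithmic}[1]
\Require $x^0$, integers $R,K\ge1$, stepsizes $\alpha,\gamma\ge0$
\State $v^0\gets x^0$, \quad $a^1\gets x^0$
\State Client $i$ sets $c_i^0$ to the mean of $K$ stochastic gradients at $a^1$; the server sets $c^0\gets N^{-1}\sum_ic_i^0$
\For{$r=1,\dots,R$}
  \State $w^r\gets(1-\tau_r)x^{r-1}+\tau_rv^{r-1}$ \Comment{starting point}
  \State $a^{r+1}\gets(1-\tau_{r+1})w^r+\tau_{r+1}v^{r-1}$ \Comment{prediction of $w^{r+1}$}
  \State The server broadcasts $(w^r,a^{r+1},c^{r-1})$
  \For{each client $i$ in parallel}
    \State $y_0\gets w^r$, \quad $z_0\gets w^r$, \quad $s_0\gets0$
    \For{$k=1,\dots,K$}
      \State $p_k\gets(1-\tau_k)y_{k-1}+\tau_kz_{k-1}$
      \State $d_k\gets\grad f_i(p_k;\xi)-c_i^{r-1}+c^{r-1}$, with a fresh sample $\xi$
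      \State $s_k\gets s_{k-1}+b_kd_k$, \quad $z_k\gets w^r-\alpha s_k/(1+B_k)$
      \State $y_k\gets(1-\tau_k)y_{k-1}+\tau_kz_k$
    \EndFor
    \State $c_i^r\gets$ mean of $K$ fresh stochastic gradients at $a^{r+1}$
    \State Send $(y_i^r,s_i^r,c_i^r)$, where $y_i^r=y_K$ and $s_i^r=s_K$
  \EndFor
  \State $(y^r,s^r,c^r)\gets N^{-1}\sum_i(y_i^r,s_i^r,c_i^r)$
  \State $x^r\gets y^r-\gamma s^r$, \quad $v^r\gets v^{r-1}-\frac{(\alpha+\gamma)r}{16}\,s^r$
\EndFor
\State \Return $x^R$
\end{algorithmic}
\end{algorithm}

The schedule is that of \citet{tovmasyan2026}. There is one initial aggregation of controls, followed by $R$ rounds with one exchange and $2K$ oracle calls per client. Each message now holds three vectors instead of two.

The controls for round $r+1$ travel with the results of round $r$, so they must be computed before $w^{r+1}$ is known. We evaluate them at $a^{r+1}$, the value that $w^{r+1}$ would take if all directions $d_k$ in round $r$ were zero.

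\section{Theoretical results}

\subsection{Convergence rate}

Let $\Delta_R=\E f(x^R)-f^\star$ be the expected gap at the last server iterate. We begin with a bound for all admissible stepsizes.

\begin{proposition}[Fixed stepsizes]\label{prop:fixed}
Let Assumptions~\ref{ass:smooth}--\ref{ass:oracle} hold. If $\alpha>0$ and $\gamma\ge0$ satisfy
\begin{equation}
 \alpha\max\{L/K^2,\delta\}\le\frac1{10},\qquad\gamma L\le\frac1{10},
 \label{eq:steps}
\end{equation}
then Algorithm~\ref{alg:main} satisfies
\begin{equation}
 \Delta_R\le\frac{16D^2}{(\alpha+\gamma)R^2}+\frac{9R\sigma^2}{K}\Bigl(\alpha+\frac\gamma N\Bigr).
 \label{eq:fixed}
\end{equation}
\end{proposition}

Both stepsizes contribute equally to progress, but their costs differ. The local stepsize can be much larger than $1/L$, and it incurs the noise of a single client. The server stepsize is limited to order $1/L$, and its noise is divided by $N$. Tuning them gives the main result.

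\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:smooth}--\ref{ass:oracle} hold, let $N,K,R\ge1$, and define
\begin{equation}
 \Ts=\max\Bigl\{\frac L{K^2},\delta\Bigr\}\frac{D^2}{R^2}+\frac{\sigma D}{\sqrt{NKR}}
 +\min\Bigl\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt{KR}}\Bigr\}.
 \label{eq:new}
\end{equation}
If $\Ts\le LD^2$, choose
\begin{equation}
 \frac1\alpha=10\max\Bigl\{\frac L{K^2},\delta\Bigr\}+\frac{R\sigma^2}{K\Ts},\qquad
 \frac1\gamma=10L+\frac{R\sigma^2}{NK\Ts}.
 \label{eq:tuning}
\end{equation}
Otherwise choose $\alpha=\gamma=0$. Then Algorithm~\ref{alg:main} satisfies
\[
 \Delta_R\le178\min\{LD^2,\Ts\}.
\]
\end{theorem}

To compare \eqref{eq:new} with \eqref{eq:old}, note that $\min\{a,b\}\le a^{1/3}b^{2/3}$ gives
\[
 \min\Bigl\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt{KR}}\Bigr\}
 \le\min\Bigl\{\frac1{R^{1/3}}\Bigl(\frac{L\sigma^2D^4}{KR^2}\Bigr)^{1/3},\frac{\sigma D}{\sqrt{KR}}\Bigr\}.
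\]
Since $\kappa\ge1$, we have $\Ts\le\mathcal T$ term by term, for all values of the parameters.

\paragraph{Deterministic case.}
For $\sigma=0$, the rate is $(L/K^2+\delta)D^2/R^2$. Local work stops helping at $K\asymp\sqrt{L/\delta}$, whereas SCAFFOLD needs $K\asymp L/\delta$ to reach its own limit. In this case we recover the complexities of Acc-S-DANE.

\paragraph{Stochastic communication and computation.}
Let $0<\varepsilon\le\delta D^2$. By Theorem~\ref{thm:upper}, $\Delta_R\le\varepsilon$ holds for some
\[
 R=\Theta\Bigl(\sqrt{\delta D^2/\varepsilon}\Bigr),\qquad
 K=\Theta\Bigl(\sqrt{L/\delta}+\frac{\sigma^2D^2}{R\varepsilon^2}\Bigr).
\]
Each client then makes $\mathcal O(\sqrt{LD^2/\varepsilon}+\sigma^2D^2/\varepsilon^2)$ oracle calls in total. The round complexity of the exact-gradient methods is thus attainable at every noise level.

\begin{table}[t]
\centering
\caption{Cost of reaching expected gap $\varepsilon\le\delta D^2$ under Assumptions~\ref{ass:smooth}--\ref{ass:oracle}, up to constants. Gradient counts are totals per client. The FedRed-SGD row follows \citet[Table~1]{tovmasyan2026}. The Acc-S-DANE row uses a deterministic local solver.}
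\label{tab:main}
\smallskip\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{@{}lccc@{}}
\toprule
Method & Rounds & Stochastic gradients & Exact gradients\\
\midrule
Minibatch AC-SA \citep{lan2012} & $\sqrt{LD^2/\varepsilon}$ & $\sqrt{LD^2/\varepsilon}+\frac{\sigma^2D^2}{N\varepsilon^2}$ & $0$\\
FedRed-SGD \citep{jiang2024fedred} & $\delta D^2/\varepsilon$ & $\frac{LD^2}\varepsilon+\frac{\sigma^2D^2}{\varepsilon^2}$ & $\delta D^2/\varepsilon$\\
Acc-S-DANE \citep{jiang2024sdane} & $\sqrt{\delta D^2/\varepsilon}$ & $0$ & $\sqrt{LD^2/\varepsilon}$\\
SCAFFOLD \citep{tovmasyan2026} & $\delta D^2/\varepsilon$ & $\frac{LD^2}\varepsilon+\frac{\sigma^2D^2}{\varepsilon^2}\log(e+\frac L\delta)$ & $0$\\
\textbf{Algorithm~\ref{alg:main}} & $\sqrt{\delta D^2/\varepsilon}$ & $\sqrt{LD^2/\varepsilon}+\frac{\sigma^2D^2}{\varepsilon^2}$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Proof overview.}
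The local loop is accelerated dual averaging \citep{tseng2008,xiao2010} on the corrected objective plus a proximal term. As in accelerated gradient sliding \citep{lanouyang2022}, we use the inequality that this loop produces and do not ask it to solve its subproblem accurately. Each client obtains an affine minorant of its corrected objective. The corrections sum to zero, so the average of these minorants lies below $f$ for every realization of the noise, including the noise in the controls. The server runs Nesterov's scheme with this minorant in place of a tangent plane.

To compare $f(y^r)$ with the clients' endpoint values, we use the argument of \citet[Lemma~4]{tovmasyan2026}, who credit DANE+. It leaves an error of order $\alpha\delta^2\norm{y^r-a^r}^2$. If the controls were evaluated at the previous starting point, this distance would include the momentum step, which the descent terms do not control. The prediction removes that step exactly. What remains is absorbed by the descent in rounds $r-1$ and $r$.

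The step $-\gamma s^r$ is analyzed through the difference between $f$ and the minorant, which is smooth and nonnegative. This gives one bound for both stepsizes. \citet[Section~4]{woodworth2021} had suggested that two stepsizes might replace the hard switch between their two optimal methods. The proofs are in Appendix~\ref{app:upper}.

\subsection{Optimality of Theorem~\ref{thm:upper}}
\label{sec:optimality}

A \emph{protocol} runs for rounds $0,1,\dots,R$. In each round, every client makes $2K$ sequential oracle calls. A query may be any measurable function of a shared random seed, all answers from earlier rounds, and the same client's earlier answers in the current round. The output $\widehat x$ is any measurable function of the seed and all answers. Algorithm~\ref{alg:main} and SCAFFOLD are protocols, with round $0$ used to initialize the controls.

\begin{theorem}[Matching lower bound]\label{thm:lower}
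There is a universal constant $c>0$ with the following property. Let $N\ge2$, $K,R\ge1$, $L,D>0$, $\sigma\ge0$ and $0\le\delta\le L$. Let $\mathcal P_d$ be the class of instances on $\R^d$ that satisfy Assumptions~\ref{ass:smooth}--\ref{ass:oracle} and $\norm{x^0-x^\star}\le D$. For all $d$ above a threshold that is polynomial in $N,K,R$,
\[
 c\min\{LD^2,\Ts\}\le\inf_{\text{protocols}}\ \sup_{\mathcal P_d}\ \bigl(\E f(\widehat x)-f^\star\bigr)\le178\min\{LD^2,\Ts\}.
\]
For $\delta=0$, the lower bound holds on instances in which all clients have the same sampled losses and the same distribution.
\end{theorem}

An algorithm with $R$ rounds of $K$ calls is a special protocol, so the last statement resolves the conjecture of \citet{woodworth2021}.

\begin{corollary}[Identical clients]\label{cor:conj}
The lower bound \eqref{eq:wbss} holds without the factor $\log^2N$.
\end{corollary}

In Table~\ref{tab:main}, only the minibatch method divides the sample cost by $N$. The last term of \eqref{eq:new} shows that a method with substantially fewer rounds cannot keep any of this benefit.

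\begin{corollary}[The cost of fewer rounds]\label{cor:tradeoff}
In the setting of Theorem~\ref{thm:lower}, suppose that a protocol has expected gap at most $\varepsilon$ on all of $\mathcal P_d$ and that $R^2<cLD^2/\varepsilon$. Then $KR\ge c^2\sigma^2D^2/\varepsilon^2$, regardless of $N$.
\end{corollary}

Theorem~\ref{thm:lower} also forces $R^2\ge c\delta D^2/\varepsilon$ and $K^2R^2\ge cLD^2/\varepsilon$. Hence, once $L/\delta$ exceeds a universal constant, the last row of Table~\ref{tab:main} has the optimal number of rounds and the optimal gradient count for that number of rounds.

\paragraph{Scope of optimality.}
The theorem puts no restriction on message sizes, query norms or the span of the iterates. In the noisy hard instances, every sampled loss is convex, differentiable and $\sigma$-Lipschitz. Only the expected losses are required to be $L$-smooth, and each sample is queried once. We make no optimality claim when the sampled losses are $L$-smooth, when samples can be reused, or when the dimension is small.

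\paragraph{Lower-bound constructions.}
The oracle of \citet{woodworth2021} reveals the next coordinate of a chain with probability about $1/K$. A typical client then advances by a constant number of links per round, but the luckiest of $N$ clients advances further. This is the source of the logarithm in \eqref{eq:wbss}.

We replace each link by a large block of coordinates. One call reveals at most a $1/(32K)$ fraction of a block, so no client can see more than $1/16$ of a new block within a round. A norm penalty makes such a sparse vector useless for reaching the next block, except with a probability that is inversely proportional to the block size. Enlarging the blocks does not change the smoothness or the variance bound. We can therefore make it unlikely that any client passes a new block before the next exchange.

The blocks are combined through a smoothed maximum with decreasing offsets, in the manner of \citet{nemirovski1994} and \citet{guzman2015}. Norm-based barriers appear in the parallel lower bound of \citet{bubeck2019}, and a chain that needs several coordinates to advance appears in the nonconvex construction of \citet{tyurin2025}. Other block shapes give the statistical and computation terms. The similarity term uses the alternating chain of \citet{arjevani2015}. A random embedding, following \citet{woodworth2016} and \citet{carmon2020}, extends these bounds to arbitrary protocols. Appendix~\ref{app:lower} proves each of these steps.

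\section{Conclusion}

For convex federated optimization with stochastic gradients and averaged Hessian similarity, the minimax risk has order $\min\{LD^2,\Ts\}$. SCAFFOLD attains it once it is given momentum, a server step and predicted controls. The lower bound shows that the optimal number of rounds depends on similarity alone, and that using far fewer rounds than accelerated minibatch SGD forfeits the speedup in $N$. We have not addressed nonconvex objectives or partial participation. The optimal rate for smooth sampled losses also remains open.

\appendix

\section{Proofs of Proposition~\ref{prop:fixed} and Theorem~\ref{thm:upper}}
\label{app:upper}

Until Section~\ref{app:tuning}, we assume $\alpha>0$ and \eqref{eq:steps}. Put
\[
 \beta=\alpha+\gamma,\qquad e^r=y^r-w^r,\qquad V=\frac{9\sigma^2}K\Bigl(\alpha+\frac\gamma N\Bigr).
\]
The gradients are Lipschitz and the noise has bounded variance, so all iterates are square integrable and all expectations below are finite. The weights \eqref{eq:weights} satisfy $B_0=0$, $B_K=1$, and
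\begin{equation}
 B_k\tau_k=b_k,\quad B_k(1-\tau_k)=B_{k-1},\quad B_k\tau_k^2\le\frac4{K^2},\quad
 \sum_{k=1}^Kb_k^2=\frac{2(2K+1)}{3K(K+1)}\le\frac4{3K}.
 \label{eq:wfacts}
\end{equation}

\subsection{The local loop}

The first lemma is deterministic.

\begin{lemma}[Local minorant]\label{lem:local}
Let $h$ be convex and $L$-smooth. Run the local loop of Algorithm~\ref{alg:main} from a point $w$ with directions $d_k=\grad h(p_k)+\zeta_k$, where the $\zeta_k$ are arbitrary vectors. Define the affine function
\[
 m(u)=\sum_{k=1}^Kb_k\bigl[h(p_k)+\ip{\grad h(p_k)}{u-p_k}\bigr].
\]
Then $m\le h$, and
\begin{equation}
 h(y_K)-m(w)+\frac{\norm{y_K-w}^2}{2\alpha}+\frac\alpha4\norm{s_K}^2
 \le\sum_{k=1}^K\bigl[\alpha b_k^2\norm{\zeta_k}^2+b_k\ip{\zeta_k}{w-z_{k-1}}\bigr].
 \label{eq:local}
\end{equation}
\end{lemma}

\begin{proof}
Convexity and $B_K=1$ give $m\le h$. Define $\widehat h(u)=h(u)+\norm{u-w}^2/(2\alpha)$ and
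\[
 \Psi_k(u)=\sum_{j=1}^kb_j\bigl[h(p_j)+\ip{d_j}{u-p_j}\bigr]+\frac{1+B_k}{2\alpha}\norm{u-w}^2 .
\]
The minimizer of $\Psi_k$ is $z_k$. Write $\Psi_k^*=\Psi_k(z_k)$, so that $\Psi_0^*=0$. Since $\Psi_{k-1}$ is $(1/\alpha)$-strongly convex,
\begin{equation}
 \Psi_k^*\ge\Psi_{k-1}^*+\frac{\norm{z_k-z_{k-1}}^2}{2\alpha}
 +b_k\Bigl[h(p_k)+\ip{d_k}{z_k-p_k}+\frac{\norm{z_k-w}^2}{2\alpha}\Bigr].
 \label{eq:psi}
\end{equation}
We have $y_k-p_k=\tau_k(z_k-z_{k-1})$ and $B_ky_k=B_{k-1}y_{k-1}+b_kz_k$. Also, $LB_k\tau_k^2/2\le2L/K^2\le1/(4\alpha)$. Smoothness at $p_k$, followed by convexity, gives
\begin{align*}
 B_kh(y_k)&\le B_k\bigl[h(p_k)+\ip{\grad h(p_k)}{y_k-p_k}\bigr]+\frac{\norm{z_k-z_{k-1}}^2}{4\alpha}\\
 &\le B_{k-1}h(y_{k-1})+b_k\bigl[h(p_k)+\ip{\grad h(p_k)}{z_k-p_k}\bigr]+\frac{\norm{z_k-z_{k-1}}^2}{4\alpha}.
\end{align*}
Convexity of the squared norm gives $B_k\norm{y_k-w}^2\le B_{k-1}\norm{y_{k-1}-w}^2+b_k\norm{z_k-w}^2$. Set $J_k=B_k\widehat h(y_k)-\Psi_k^*$. These two bounds and \eqref{eq:psi} yield
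\begin{align*}
 J_k-J_{k-1}&\le-\frac{\norm{z_k-z_{k-1}}^2}{4\alpha}-b_k\ip{\zeta_k}{z_k-z_{k-1}}-b_k\ip{\zeta_k}{z_{k-1}-p_k}\\
 &\le\alpha b_k^2\norm{\zeta_k}^2-b_k\ip{\zeta_k}{z_{k-1}-p_k}.
\end{align*}
Finally, $\Psi_K(u)=\Psi_K(w)+\ip{s_K}{u-w}+\norm{u-w}^2/\alpha$, and hence
\[
 \Psi_K^*=m(w)+\sum_{k=1}^Kb_k\ip{\zeta_k}{w-p_k}-\frac\alpha4\norm{s_K}^2 .
\]
Sum the bounds on $J_k-J_{k-1}$, starting from $J_0=0$, and substitute this identity to obtain \eqref{eq:local}.
\end{proof}

\subsection{Averaging over clients}

Fix a round $r$. The corrected objectives
\[
 \widetilde f_i(u)=f_i(u)+\ip{c^{r-1}-c_i^{r-1}}{u}
\]
are convex and $L$-smooth, and their average equals $f$. Client $i$ runs the loop of Lemma~\ref{lem:local} with $h=\widetilde f_i$ and $w=w^r$, where the vectors $\zeta_{i,k}$ are its oracle errors. Let $m_i$ be its minorant and put $m^r=N^{-1}\sum_im_i$. Then
\begin{equation}
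 m^r(u)\le f(u)\qquad\text{for all $u$ and all realizations of the samples.}
 \label{eq:minorant}
\end{equation}
Let $g^r$ be the slope of $m^r$, and let
\[
 \zeta^r=s^r-g^r=\frac1N\sum_{i=1}^N\sum_{k=1}^Kb_k\zeta_{i,k}.
\]
When the calls are ordered by round, client and local step, the oracle errors form a martingale difference sequence. Thus $\zeta^r$ has mean zero given all earlier rounds, and \eqref{eq:wfacts} gives
\begin{equation}
 \E\norm{\zeta^r}^2\le\frac{4\sigma^2}{3NK}.
 \label{eq:zeta}
\end{equation}

\begin{lemma}[The averaged endpoint]\label{lem:avg}
In every round,
\[
 \E\bigl[f(y^r)-m^r(w^r)\bigr]\le
 \E\Bigl[-\frac{\norm{e^r}^2}{2\alpha}-\frac\alpha4\norm{s^r}^2+\alpha\delta^2\norm{y^r-a^r}^2\Bigr]+\frac{7\alpha\sigma^2}{3K}.
\]
\end{lemma}

\begin{proof}
We omit the superscript $r$. Let $\Omega=N^{-1}\sum_i\norm{y_i-y}^2$. Then $N^{-1}\sum_i\norm{y_i-w}^2=\norm e^2+\Omega$ and $N^{-1}\sum_i\norm{s_i}^2\ge\norm s^2$. The inner products in \eqref{eq:local} have mean zero, because $w-z_{k-1}$ is determined before the $k$th sample is drawn. Averaging \eqref{eq:local} over the clients therefore gives
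\begin{equation}
 \E\Bigl[\frac1N\sum_i\widetilde f_i(y_i)-m(w)\Bigr]
 \le-\E\Bigl[\frac{\norm e^2+\Omega}{2\alpha}+\frac\alpha4\norm s^2\Bigr]+\frac{4\alpha\sigma^2}{3K}.
 \label{eq:avg1}
\end{equation}
Put $q_i=\grad\widetilde f_i(y)-\grad f(y)$. Convexity at $y$, the identity $\sum_i(y_i-y)=0$ and Young's inequality give
\begin{equation}
 f(y)\le\frac1N\sum_i\bigl[\widetilde f_i(y_i)-\ip{q_i}{y_i-y}\bigr]
 \le\frac1N\sum_i\widetilde f_i(y_i)+\frac\Omega{2\alpha}+\frac\alpha{2N}\sum_i\norm{q_i}^2 .
 \label{eq:avg2}
\end{equation}
Let $\chi_i=c_i^{r-1}-\grad f_i(a)$ be the control errors, and let $\bar\chi$ be their average. Each satisfies $\E\norm{\chi_i}^2\le\sigma^2/K$, and
\[
 q_i=\grad h_i(y)-\grad h_i(a)+\bar\chi-\chi_i .
\]
Assumption~\ref{ass:sim} and $\sum_i\norm{\chi_i-\bar\chi}^2\le\sum_i\norm{\chi_i}^2$ imply
\[
 \frac1N\sum_i\E\norm{q_i}^2\le2\delta^2\E\norm{y-a}^2+\frac{2\sigma^2}K .
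\]
Substitute this bound and \eqref{eq:avg1} into the expectation of \eqref{eq:avg2}. The terms in $\Omega$ cancel.
\end{proof}

\subsection{The server step}

\begin{lemma}[One-round descent]\label{lem:round}
In every round,
\[
 \E\bigl[f(x^r)-m^r(w^r)\bigr]\le
 \E\Bigl[-\frac{\norm{e^r}^2}{4\alpha}-\frac\beta8\norm{s^r}^2+2\alpha\delta^2\norm{y^r-a^r}^2\Bigr]+V.
\]
\end{lemma}

\begin{proof}
We again omit $r$. By \eqref{eq:minorant}, the function $\phi=f-m$ is nonnegative and $L$-smooth, so $\norm{\grad\phi}^2\le2L\phi$. Since $x=y-\gamma s$,
\[
 \phi(x)\le\phi(y)+\gamma\norm s\sqrt{2L\phi(y)}+\frac{L\gamma^2}2\norm s^2\le2\phi(y)+L\gamma^2\norm s^2 .
\]
Now use $f(x)-m(w)=\phi(x)+\ip g{e-\gamma s}$ and $\phi(y)=f(y)-m(w)-\ip ge$. This gives
\[
 f(x)-m(w)\le2\bigl[f(y)-m(w)\bigr]-\ip ge-\gamma\ip gs+L\gamma^2\norm s^2 .
\]
Because $g=s-\zeta$ and $\gamma L\le1/10$, Young's inequality yields
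\begin{align*}
 -\ip ge&\le\Bigl(\frac{3\alpha}8\norm s^2+\frac2{3\alpha}\norm e^2\Bigr)+\Bigl(3\alpha\norm\zeta^2+\frac1{12\alpha}\norm e^2\Bigr),\\
 -\gamma\ip gs+L\gamma^2\norm s^2&\le-\frac\gamma8\norm s^2+\frac\gamma2\norm\zeta^2 .
\end{align*}
Take expectations and apply Lemma~\ref{lem:avg}. The coefficient of $\norm e^2$ is $-1/\alpha+3/(4\alpha)=-1/(4\alpha)$. The coefficient of $\norm s^2$ is $-\alpha/2+3\alpha/8-\gamma/8=-\beta/8$. By \eqref{eq:zeta}, the noise terms add up to at most
\[
 \frac{14\alpha\sigma^2}{3K}+\Bigl(3\alpha+\frac\gamma2\Bigr)\frac{4\sigma^2}{3NK}\le V.\qedhere
\]
\end{proof}

\subsection{The prediction error}

Define $A_r=r(r+1)$ for $r\ge0$. Set $M_0=0$ and, for $r\ge1$,
\[
 M_r=\frac{\norm{e^r}^2}{4\alpha}+\frac\beta{16}\norm{s^r}^2 .
\]
Note that $A_r\tau_r=2r$ and $A_r(1-\tau_r)=A_{r-1}$.

\begin{lemma}[Absorbing the similarity term]\label{lem:predict}
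For every realization of the samples,
\[
 2\alpha\delta^2\sum_{r=1}^RA_r\norm{y^r-a^r}^2\le\sum_{r=1}^RA_rM_r .
\]
\end{lemma}

\begin{proof}
Let $\mu=\max\{\alpha,\gamma\}$. Since $\delta\le L$, \eqref{eq:steps} gives $\mu\delta\le1/10$. In the first round, $w^1=a^1$. For $r\ge2$, the identity $\tau_r(r-1)=2(1-\tau_r)$ gives
\begin{align*}
 w^r-a^r&=(1-\tau_r)(x^{r-1}-w^{r-1})+\tau_r(v^{r-1}-v^{r-2})\\
 &=(1-\tau_r)\Bigl(e^{r-1}-\frac{\alpha+9\gamma}8s^{r-1}\Bigr).
\end{align*}
By Cauchy--Schwarz, $(\alpha+9\gamma)^2\le\beta(\alpha+81\gamma)$, and
\[
 \Bigl\lVert e^{r-1}-\frac{\alpha+9\gamma}8s^{r-1}\Bigr\rVert^2
 \le\Bigl(4\alpha+\frac{(\alpha+9\gamma)^2}{4\beta}\Bigr)M_{r-1}\le25\mu M_{r-1}.
\]
We also have $\norm{e^r}^2\le4\mu M_r$ and $A_r(1-\tau_r)^2\le A_{r-1}$. Since $y^r-a^r=e^r+(w^r-a^r)$, it follows that for all $r\ge1$,
\[
 \sqrt{A_r}\,\norm{y^r-a^r}\le2\sqrt{\mu A_rM_r}+5\sqrt{\mu A_{r-1}M_{r-1}} .
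\]
The triangle inequality in $\R^R$ gives $\sum_rA_r\norm{y^r-a^r}^2\le49\mu\sum_rA_rM_r$. The claim follows because $98\alpha\mu\delta^2\le98/100$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}

Let $G_r=f(x^r)-f^\star$ and $P_r=\frac{16}\beta\norm{v^r-x^\star}^2$. The function $m^r$ is affine with slope $g^r$, so \eqref{eq:minorant} gives
\begin{align*}
 m^r(w^r)&=(1-\tau_r)m^r(x^{r-1})+\tau_rm^r(x^\star)+\tau_r\ip{g^r}{v^{r-1}-x^\star}\\
 &\le f^\star+(1-\tau_r)G_{r-1}+\tau_r\ip{g^r}{v^{r-1}-x^\star}.
\end{align*}
The point $v^{r-1}$ is determined by earlier rounds, so we may replace $g^r$ by $s^r$ in expectation. The update of $v^r$ gives
\[
 2r\ip{s^r}{v^{r-1}-x^\star}=P_{r-1}-P_r+\frac{\beta r^2}{16}\norm{s^r}^2 .
\]
Multiply the inequality of Lemma~\ref{lem:round} by $A_r$ and use these two relations, together with $r^2\le A_r$. We obtain
\[
 \E[A_rG_r+P_r]\le\E[A_{r-1}G_{r-1}+P_{r-1}]+A_r\E\bigl[2\alpha\delta^2\norm{y^r-a^r}^2-M_r\bigr]+A_rV.
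\]
Sum over $r$ and apply Lemma~\ref{lem:predict}. Since $A_0=0$ and $\sum_{r=1}^RA_r=A_R(R+2)/3\le RA_R$,
\[
 \Delta_R\le\frac{16D^2}{\beta A_R}+RV .
\]
This implies \eqref{eq:fixed}.\qed

\subsection{Proof of the tuned rate}
\label{app:tuning}

If $\Ts>LD^2$, then $x^R=x^0$, and smoothness gives $\Delta_R\le LD^2/2$.

Otherwise, the stepsizes \eqref{eq:tuning} satisfy \eqref{eq:steps}, and they make the second term of \eqref{eq:fixed} at most $18\Ts$. Put $S=\sigma D/\sqrt{KR}$. If $S\le LD^2/R^2$, then $\Ts\ge S$, and
\[
 \frac{D^2}{\alpha R^2}=10\max\Bigl\{\frac L{K^2},\delta\Bigr\}\frac{D^2}{R^2}+\frac{S^2}{\Ts}
 \le10\max\Bigl\{\frac L{K^2},\delta\Bigr\}\frac{D^2}{R^2}+S\le10\Ts .
\]
If $S>LD^2/R^2$, then $\Ts\ge LD^2/R^2+S/\sqrt N$, and
\[
 \frac{D^2}{\gamma R^2}=\frac{10LD^2}{R^2}+\frac{S^2}{N\Ts}\le\frac{10LD^2}{R^2}+\frac S{\sqrt N}\le10\Ts .
\]
In either case the first term of \eqref{eq:fixed} is at most $160\Ts$. This proves Theorem~\ref{thm:upper}.\qed

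\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

The upper bound is Theorem~\ref{thm:upper}. For the lower bound, we translate so that $x^0=0$. We first reduce arbitrary protocols to sequences that use only coordinates already revealed to them. We then build hard instances for such sequences. Auxiliary symbols in this appendix are unrelated to those of Appendix~\ref{app:upper}.

We use two standard facts. First, a differentiable convex function $F$ is $\ell$-smooth if and only if
\[
 \mathcal B_F(x,u)\coloneqq F(x+u)-F(x)-\ip{\grad F(x)}u\le\frac\ell2\norm u^2\qquad\text{for all }x,u.
\]
Second, for a compact convex set $C$, the function $\theta\mapsto\max_{\pi\in C}\{\ip\pi\theta-\norm\pi^2/2\}$ is convex and $1$-smooth, and its gradient is the maximizer. In particular,
\[
 \varphi(t)=\max_{0\le\lambda\le1}\{\lambda t-\lambda^2/2\}
\]
is convex, nondecreasing, $1$-smooth and $1$-Lipschitz. It vanishes for $t\le0$ and equals $t-1/2$ for $t\ge1$.

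\subsection{Reduction from arbitrary protocols}

A protocol makes $Q=2NK(R+1)$ calls. Number them $t=1,\dots,Q$ by round, then by client, then by local step, and let $i_t$ be the client that makes call $t$. The index $Q+1$ stands for the output. Write $t'\prec t$ if the answer to call $t'$ is available when point $t$ is chosen. This relation is transitive, and $t'\prec t$ implies $t'<t$.

A \emph{template with parameters $(\ell,G,Z)$} is a family of functions $H_i(\cdot\,;\xi)\colon\R^n\to[0,\infty)$, where $i\in[N]$ and $\xi$ is uniform on a finite set $\Xi$, with the following properties.
\begin{itemize}
\item Each $H_i(\cdot\,;\xi)$ is convex, differentiable and $G$-Lipschitz.
\item Each $H_i=\E_\xi H_i(\cdot\,;\xi)$ is $\ell$-smooth.
\item All $H_i(\cdot\,;\xi)$ vanish at a common point $z^\star$ with $\norm{z^\star}\le Z$.
\end{itemize}
We write $H=N^{-1}\sum_iH_i$.

A \emph{trace} is a random sequence $z^1,\xi^1,\dots,z^Q,\xi^Q,z^{Q+1}$, with $z^t\in\R^n$, in which each $\xi^t$ is uniform on $\Xi$ and independent of the entries listed before it. Call $t$ \emph{exposes} coordinate $l$ if $\partial_lH_{i_t}(z^t;\xi^t)\ne0$. A realization is \emph{$\epsilon$-respecting} if, whenever $|z_l^t|>\epsilon$, some call $t'\prec t$ exposes $l$. The template is \emph{$\Gamma$-hard} if, for some $\epsilon>0$, every trace satisfies
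\[
 \Pr\bigl(\text{the trace is $\epsilon$-respecting and }H(z^{Q+1})<\Gamma\bigr)\le\frac14 .
\]

\begin{lemma}[Random embedding]\label{lem:embed}
Consider a $\Gamma$-hard template with parameters $(\ell,G,Z)$. Put $\rho=7Z+34G/\ell$, and let
\[
 d\ge Q+1+16n(n+1)+4n(Q+1)\rho^2/\epsilon^2 .
\]
For all $L',D,\sigma>0$ and every protocol on $\R^d$, there is an instance with convex $L'$-smooth local objectives, convex differentiable $\sigma$-Lipschitz sampled losses, and $\norm{x^\star}\le D$, such that
\begin{equation}
 \E f(\widehat x)-f^\star\ge\Gamma\min\Bigl\{\frac{L'D^2}{32\ell Z^2},\frac{\sigma D}{12GZ}\Bigr\}.
 \label{eq:embed}
\end{equation}
If $|\Xi|=1$, the oracle is exact, and the statement also holds with the Lipschitz requirement and the second entry of the minimum both omitted. If the template does not depend on $i$, the clients are identical.
\end{lemma}

\begin{proof}
\textbf{Step 1: the embedded losses.}
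Set $b=3G/\ell$, $M=25G^2/\ell$ and
\[
 W(x)=3G\bigl(\sqrt{b^2+\norm x^2}-b-2Z\bigr).
\]
This function is convex, $3G$-Lipschitz and $\ell$-smooth, and $W(x)\le0$ when $\norm x\le2Z$. Its role is to make distant queries uninformative. For $U\in\R^{d\times n}$, abbreviate $J(x)=H_i(U^\top x;\xi)$ and define
\[
 F_i(x;\xi)=\max_{0\le\lambda\le1}\Bigl\{(1-\lambda)J(x)+\lambda W(x)-\frac M2\lambda^2\Bigr\}
 =J(x)+M\varphi\Bigl(\frac{W(x)-J(x)}M\Bigr).
\]
This loss is convex and differentiable, and it is at least $J(x)$. With $\lambda$ denoting the maximizer,
\begin{equation}
 \grad F_i(x;\xi)=Ug+\lambda\grad W(x),\qquad g=(1-\lambda)\grad H_i(U^\top x;\xi).
 \label{eq:answer}
\end{equation}
Both $\lambda$ and $g$ depend on $U$ only through $U^\top x$. Let $F_i=\E_\xi F_i(\cdot\,;\xi)$ and $F=N^{-1}\sum_iF_i$.

Call $U$ \emph{good} if $\norm{U^\top U-I}_{\mathrm{op}}\le1/2$, and assume this for the rest of Step~1. Then $\norm U_{\mathrm{op}}^2\le2$, so $J$ is $2G$-Lipschitz and $F_i(\cdot\,;\xi)$ is $3G$-Lipschitz. Since $\varphi$ is $1$-smooth and $W-J$ is $5G$-Lipschitz,
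\[
 \mathcal B_{F_i(\cdot;\xi)}(x,u)\le(1-\lambda)\mathcal B_J(x,u)+\lambda\mathcal B_W(x,u)+\frac{25G^2}{2M}\norm u^2
 \le\mathcal B_J(x,u)+\ell\norm u^2 .
\]
Here we used $\mathcal B_J\ge0$. Moreover, $\E_\xi\mathcal B_J(x,u)\le\frac\ell2\norm{U^\top u}^2\le\ell\norm u^2$. Hence $F_i$ is $4\ell$-smooth.

The point $x^\star=U(U^\top U)^{-1}z^\star$ satisfies $U^\top x^\star=z^\star$ and $\norm{x^\star}\le2Z$. There $J=0$ and $W\le0$, so $F(x^\star)=0=\min F$.

Finally, $J(x)\le G\norm{U^\top x-z^\star}\le2G\norm x+GZ$. If $\norm x>\rho=3b+7Z+M/G$, then
\[
 W(x)\ge3G(\norm x-b-2Z)\ge2G\norm x+GZ+M\ge J(x)+M .
\]
Consequently,
\begin{equation}
 \norm x>\rho\quad\Longrightarrow\quad\lambda=1,\quad g=0,\quad F(x)=W(x)-\frac M2\ge GZ\ge H(0).
 \label{eq:far}
\end{equation}

\medskip\noindent\textbf{Step 2: the trace of a protocol.}
Draw the columns $u_1,\dots,u_n$ of $U$ independently from $\mathcal N(0,I/d)$, independently of the seed and the samples. Since $\E\norm{U^\top U-I}_F^2=n(n+1)/d$, the matrix fails to be good with probability at most $4n(n+1)/d$.

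Run the protocol on the losses $F_i(\cdot\,;\xi)$. Let $x^1,\dots,x^{Q+1}$ be its queries and output, and let $g^t$ be the vector $g$ in \eqref{eq:answer} at call $t$. Set $z^t=U^\top x^t$ if $\norm{x^t}\le\rho$, and $z^t=0$ otherwise. Together with the samples, these points form a trace. For good $U$, \eqref{eq:answer} and \eqref{eq:far} show that
\begin{equation}
 g_l^t\ne0\ \text{ only if call $t$ exposes $l$},\qquad\text{and}\qquad F(x^{Q+1})\ge H(z^{Q+1}).
 \label{eq:transfer}
\end{equation}

\medskip\noindent\textbf{Step 3: unexposed coordinates stay small.}
Fix $l\in[n]$. Consider a modified run with the same $U$, seed and samples, in which the summand $g_lu_l$ is deleted from every answer \eqref{eq:answer}. Denote its points by $x^{t,l}$. Condition on the seed, the samples and all columns other than $u_l$. Then $x^{t,l}$ is a function of the numbers $\ip{u_l}{x^{t',l}}$ with $t'<t$.

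Apply Gram--Schmidt to these points in order. Whenever a point lies in the span of the vectors already built, add a new orthogonal unit vector by a fixed rule. This yields orthonormal vectors $o_1,\dots,o_{Q+1}$ with $x^{t,l}\in\operatorname{span}(o_1,\dots,o_t)$. Each $o_t$ is determined by $\ip{u_l}{o_1},\dots,\ip{u_l}{o_{t-1}}$. Given these numbers, the component of $u_l$ orthogonal to $o_1,\dots,o_{t-1}$ is still a centered isotropic Gaussian on that subspace, so $\ip{u_l}{o_t}\sim\mathcal N(0,1/d)$. Therefore $S_l=\sum_t\ip{u_l}{o_t}^2$ satisfies
\[
 \E S_l=\frac{Q+1}d,\qquad|\ip{u_l}{x^{t,l}}|\le\norm{x^{t,l}}\sqrt{S_l}\quad\text{for all }t.
\]
By Markov's inequality and the choice of $d$, with probability at least $3/4$ the matrix $U$ is good and $S_l\le\epsilon^2/\rho^2$ for every $l$.

On this event the trace is $\epsilon$-respecting. To see this, suppose that no call $t'\prec t$ exposes $l$. By \eqref{eq:transfer}, $g_l^{t'}=0$ for all these calls. By induction and the transitivity of $\prec$, the true and modified runs have the same queries and answers at all $t'\prec t$. Hence $x^t=x^{t,l}$. If $\norm{x^t}\le\rho$, this gives $|z_l^t|\le\rho\sqrt{S_l}\le\epsilon$. Otherwise $z^t=0$.

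Hardness and \eqref{eq:transfer} now show that, with probability at least $1/2$, $U$ is good and $F(x^{Q+1})\ge\Gamma$. Since $F\ge0$, some fixed good $U$ satisfies $\E F(x^{Q+1})\ge\Gamma/2$.

\medskip\noindent\textbf{Step 4: scaling.}
Let $f_i(x;\xi)=\omega F_i(x/\nu;\xi)$, where
\[
 \nu=\frac D{2Z},\qquad\omega=\min\Bigl\{\frac{L'\nu^2}{4\ell},\frac{\sigma\nu}{3G}\Bigr\}.
\]
For the variant with $|\Xi|=1$, take $\omega$ to be the first entry. By Step~1, these losses have the stated properties for every good $U$. Rescaling queries and answers turns the given protocol into a protocol for the losses $F_i(\cdot\,;\xi)$. Steps~2 and~3, applied to that protocol, give an expected gap of at least $\omega\Gamma/2$, which is \eqref{eq:embed}.
\end{proof}

A $\sigma$-Lipschitz sampled loss has gradient variance at most $\sigma^2$, so these instances satisfy Assumption~\ref{ass:oracle}.

\subsection{A chain of blocks}

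Fix integers $T,p,q\ge1$. A point $z=(z_1,\dots,z_T)$ consists of $T$ blocks. Each block is a $p\times q$ matrix, and we use the Frobenius inner product. A sample $\xi\in\Xi=[q]^p$ selects one entry in each row, uniformly and independently. Let $Y_\xi$ be the matrix equal to $\sqrt{q/p}$ at the $p$ selected entries and to zero elsewhere. Its mean $\bar Y$ has all entries equal to $1/\sqrt{pq}$. For every block $w$,
\begin{equation}
 \norm{Y_\xi}=\sqrt q,\qquad\ip{Y_\xi}{\bar Y}=\norm{\bar Y}=1,\qquad
 \E\ip{Y_\xi}w^2\le\norm w^2,\qquad\operatorname{Var}\ip{Y_\xi}w\le\frac{\norm w^2}p .
 \label{eq:Y}
\end{equation}
Indeed, $\ip{Y_\xi}w$ is a sum of $p$ independent terms whose second moments add up to $\norm w^2/p$. Cauchy--Schwarz gives the third bound, and independence gives the fourth.

Let $\epsilon=1/(2\sqrt{pq})$, and let $\widetilde w$ be $w$ minus its projection onto the cube $[-\epsilon,\epsilon]^{p\times q}$. An entry of $\widetilde w$ is nonzero exactly when the same entry of $w$ exceeds $\epsilon$ in absolute value. Since the entries of $Y_\xi$ are nonnegative and sum to $\sqrt{pq}$,
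\begin{equation}
 2|\ip{Y_\xi}{w-\widetilde w}|\le1 .
 \label{eq:dead}
\end{equation}
Define
\[
 \psi(w)=\sqrt{1+\norm{\widetilde w}^2}=\min_{w'\in[-\epsilon,\epsilon]^{p\times q}}\sqrt{1+\norm{w-w'}^2}.
\]
The second formula shows that $\psi$ is convex. The first gives $\grad\psi(w)=\widetilde w/\psi(w)$, so $\psi$ is $1$-Lipschitz. It is also $1$-smooth, because
\[
 \psi(w+u)\le\sqrt{1+\norm{\widetilde w+u}^2}\le\psi(w)+\ip{\grad\psi(w)}u+\tfrac12\norm u^2 .
\]
Every client receives the same sampled loss $H(z;\xi)$, defined by
\begin{equation}
\begin{aligned}
 \theta_j(z;\xi)&=\psi(z_j)-2\ip{Y_\xi}{z_j}+8T-4j,\qquad j\in[T],\\
 H(z;\xi)&=\max\Bigl\{\sum_{j=1}^T\pi_j\theta_j(z;\xi)-\frac12\norm\pi^2:\ \pi\ge0,\ \sum_{j=1}^T\pi_j\le1\Bigr\}.
\end{aligned}
\label{eq:block}
\end{equation}
With $\pi$ denoting the maximizer, the gradient in block $j$ is
\begin{equation}
 \grad_jH(z;\xi)=\pi_j\Bigl(\frac{\widetilde z_j}{\psi(z_j)}-2Y_\xi\Bigr).
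 \label{eq:blockgrad}
\end{equation}

\begin{lemma}[Parameters of the block chain]\label{lem:params}
The losses \eqref{eq:block} form a template with $\ell=10$, $G=3\sqrt q$ and $Z=8T^{3/2}$.
\end{lemma}

\begin{proof}
Each loss is a maximum of convex functions, and the choice $\pi=0$ shows that it is nonnegative. By \eqref{eq:blockgrad}, its gradient has norm at most $1+2\sqrt q\le3\sqrt q$.

For an increment $u=(u_1,\dots,u_T)$, put $\Theta_j=\theta_j(z+u;\xi)-\theta_j(z;\xi)$. Then $|\Theta_j|\le\norm{u_j}+2|\ip{Y_\xi}{u_j}|$, so \eqref{eq:Y} gives $\E\Theta_j^2\le9\norm{u_j}^2$. The outer maximum is a $1$-smooth function of $\theta$. Therefore
\[
 \E\,\mathcal B_{H(\cdot;\xi)}(z,u)\le\E\Bigl[\sum_j\pi_j\mathcal B_\psi(z_j,u_j)+\frac12\sum_j\Theta_j^2\Bigr]\le5\norm u^2,
\]
and the expected loss is $10$-smooth.

Finally, let $z_j^\star=8T\bar Y$ for all $j$, so that $\norm{z^\star}=8T^{3/2}$. For every $\xi$, we have $\theta_j(z^\star;\xi)\le(1+8T)-16T+8T-4j<0$. Hence $H(z^\star;\xi)=0$.
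\end{proof}

None of these parameters depends on $p$. We will use this freedom to make the failure probability in the next lemma small. Call a block $w$ \emph{sparse} if $\widetilde w$ has at most $pq/16$ nonzero entries. Call it \emph{closed for $\xi$} if $2\ip{Y_\xi}{\widetilde w}\le\norm{\widetilde w}$. A block with $\widetilde w=0$ is sparse, and it is closed for every $\xi$.

\begin{lemma}[Sparse blocks stop the chain]\label{lem:barrier}
Let $z$ be a fixed point and let $j\in[T]$.
\begin{enumerate}
\item[(i)] If $z_j$ is sparse, then $H(z)\ge2T$.
\item[(ii)] If $z_j$ is sparse, then it is closed for $\xi$ with probability at least $1-16/p$.
\item[(iii)] If $z_j$ is closed for $\xi$ and $\widetilde z_k=0$ for all $k>j$, then $\grad_kH(z;\xi)=0$ for all $k>j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a sparse block, Cauchy--Schwarz on the support of $\widetilde z_j$ gives
\[
 \E\ip{Y_\xi}{\widetilde z_j}=\ip{\bar Y}{\widetilde z_j}\le\frac14\norm{\widetilde z_j}.
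\]
Together with $\psi(z_j)\ge\norm{\widetilde z_j}$ and \eqref{eq:dead}, this implies $\E\theta_j\ge8T-4j-1\ge4T-1$. Taking $\pi$ to be the $j$th basis vector in \eqref{eq:block} gives $H(z)\ge4T-3/2\ge2T$. This proves (i).

For (ii), we may assume $\widetilde z_j\ne0$. If the block is not closed, then $\ip{Y_\xi}{\widetilde z_j}$ exceeds its mean by more than $\norm{\widetilde z_j}/4$. By \eqref{eq:Y} and Chebyshev's inequality, this has probability at most $16/p$.

For (iii), \eqref{eq:dead} gives $\theta_j\ge8T-4j-1$. For $k>j$, it gives $\theta_k\le8T-4k+2\le\theta_j-1$. Suppose that $\pi_k>0$. Then moving mass from $\pi_k$ to $\pi_j$ is feasible, so optimality requires $\theta_j-\pi_j\le\theta_k-\pi_k$. Thus $\theta_j-\theta_k\le\pi_j-\pi_k<1$, a contradiction. Hence $\pi_k=0$, and \eqref{eq:blockgrad} completes the proof.
\end{proof}

\subsection{Three lower bounds for identical clients}

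\begin{lemma}[Hard block shapes]\label{lem:shapes}
The template \eqref{eq:block} is $2T$-hard in each of the following cases:
\begin{enumerate}
\item[(a)] $T=R+2$, $q=32K$ and $p=64QT$;
\item[(b)] $T=1$, $q=16Q$ and $p=1$;
\item[(c)] $T=2K(R+1)+1$ and $p=q=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $\epsilon=1/(2\sqrt{pq})$. In an $\epsilon$-respecting realization, $\widetilde z_j^{\,t}$ is supported on coordinates exposed by calls $t'\prec t$. By \eqref{eq:blockgrad}, call $t$ exposes at most $p$ further coordinates in each block, namely those selected by $\xi^t$. By Lemma~\ref{lem:barrier}(i), it suffices to find a sparse block in $z^{Q+1}$.

\medskip\noindent\textbf{Case (a).}
Each $\xi^t$ is independent of $z^t$. By Lemma~\ref{lem:barrier}(ii) and a union bound, the following holds with probability at least $1-16QT/p=3/4$: for every call $t$, every sparse block of $z^t$ is closed for $\xi^t$. Fix an $\epsilon$-respecting realization with this property.

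We claim that the calls in round $r$ expose coordinates only in blocks $1,\dots,r+1$. Assume this for all earlier rounds, so that those rounds expose nothing beyond block $r$. For $r=0$ there is nothing to assume. Fix a client. We show by induction on $k$ that its first $k$ calls in round $r$ expose at most $kp$ coordinates of block $r+1$ in total, and nothing in later blocks.

Suppose that this holds for some $k<2K$, and let $z$ be the client's next query. Then $\widetilde z_j=0$ for $j>r+1$, and $\widetilde z_{r+1}$ has at most $kp\le pq/16$ nonzero entries. Block $r+1$ is therefore sparse, and hence closed for the current sample. By Lemma~\ref{lem:barrier}(iii), the call exposes nothing in later blocks. It adds at most $p$ coordinates in block $r+1$. This completes both inductions.

After round $R$, no coordinate of block $T=R+2$ has been exposed. That block of the output is therefore sparse.

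\medskip\noindent\textbf{Case (b).}
Each call adds at most one exposed coordinate. All calls together thus expose at most $Q=pq/16$ coordinates, so the single block of the output is sparse.

\medskip\noindent\textbf{Case (c).}
Assign depth $2Kr+k$ to a client's $k$th call in round $r$. Depth increases strictly along $\prec$. We claim that a call of depth $j$ exposes nothing beyond block $j$. If this holds for all smaller depths, then the query has $\widetilde z_{j'}=0$ for all $j'\ge j$. In particular, block $j$ is closed, and Lemma~\ref{lem:barrier}(iii) proves the claim. The largest depth is $T-1$, so block $T$ of the output is sparse.
\end{proof}

Apply Lemma~\ref{lem:embed} with $L'=L$, $\Gamma=2T$ and the parameters of Lemma~\ref{lem:params}. It gives an instance with identical clients and expected gap at least
\[
 \min\Bigl\{\frac{LD^2}{10240\,T^2},\frac{\sigma D}{144\sqrt{qT}}\Bigr\}.
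\]
In case (a), $T\le3R$ and $qT\le96KR$. In case (b), $T=1$ and $q\le64NKR$. In case (c), $T\le5KR$ and $|\Xi|=1$, so the second entry is omitted. Thus, for a universal $c_1>0$, the worst-case gap of every protocol on identical clients is at least $c_1$ times each of
\begin{equation}
 \min\Bigl\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt{KR}}\Bigr\},\qquad
 \min\Bigl\{LD^2,\frac{\sigma D}{\sqrt{NKR}}\Bigr\},\qquad
 \frac{LD^2}{K^2R^2}.
 \label{eq:three}
\end{equation}
When $\sigma=0$, the first two bounds are trivial. Identical clients satisfy Assumption~\ref{ass:sim} for every $\delta\ge0$.

\subsection{The similarity term}

\begin{lemma}[Alternating chain]\label{lem:chain}
Let $N\ge2$, $T=R+2$ and $n=4T$. There is a $2T$-hard template on $\R^n$ with $|\Xi|=1$, $\ell=6$, $G=3\sqrt n$ and $Z=n^{3/2}$.
\end{lemma}

\begin{proof}
Treat $z_0=n$ as a constant. For $j\in[n]$, call $\varphi(z_{j-1}-z_j-1)$ the $j$th link. Split the clients into groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. The first group holds the odd links and the second holds the even links. Let $H_i$ be the sum of client $i$'s links, multiplied by $N$ divided by the size of its group. This factor is at most $3$, and $H$ is the sum of all links.

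The links of one client involve disjoint sets of coordinates, and each link is $2$-smooth. Hence $H_i$ is $6$-smooth and $3\sqrt n$-Lipschitz. All links vanish at the point $z_j^\star=n-j$, whose norm is at most $n^{3/2}$.

Take $\epsilon=1/2$ and fix an $\epsilon$-respecting realization. For $j\ge2$, link $j$ has zero gradient whenever $|z_{j-1}|,|z_j|\le\epsilon$. Suppose that the rounds before round $r$ expose only coordinates in $\{1,\dots,r\}$. We argue by induction over the calls of one client in round $r$.
\begin{itemize}
\item Suppose that the client does not hold link $r+1$. Its queries have $|z_j|\le\epsilon$ for $j\ge r+1$, so all links from $r+2$ onward have zero gradient. It exposes nothing beyond coordinate $r$.
\item Suppose that the client holds link $r+1$, and hence not link $r+2$. Its queries have $|z_j|\le\epsilon$ for $j\ge r+2$, so all links from $r+3$ onward have zero gradient. It exposes nothing beyond coordinate $r+1$.
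\end{itemize}
By induction over the rounds, coordinate $T=R+2$ is never exposed. The output therefore has $|z_T|\le1/2$. Jensen's inequality on the first $T$ links gives
\[
 H(z)\ge T\varphi\Bigl(\frac{n-z_T}T-1\Bigr)\ge T\varphi(5/2)=2T.\qedhere
\]
\end{proof}

For $\delta>0$, apply Lemma~\ref{lem:embed} to this template with $L'=\delta$. The oracle is exact, and the local objectives are convex and $\delta$-smooth. Assumption~\ref{ass:smooth} holds because $\delta\le L$. Assumption~\ref{ass:sim} holds because a variance is at most the corresponding second moment. The expected gap is at least
\begin{equation}
 \frac{2T\delta D^2}{32\cdot6\cdot(4T)^3}=\frac{\delta D^2}{6144\,(R+2)^2}\ge\frac{\delta D^2}{55296\,R^2}.
 \label{eq:simlb}
\end{equation}
For $\delta=0$, this bound is trivial.

\subsection{Assembling the matching theorem}

For all four templates, the dimension required by Lemma~\ref{lem:embed} is bounded by a polynomial in $N,K,R$. Take $d$ above all four thresholds, and fix a protocol. Let $c_2=\min\{c_1,1/55296\}$. By \eqref{eq:three} and \eqref{eq:simlb}, its worst-case gap over $\mathcal P_d$ is at least
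\[
 \frac{c_2}4\Bigl[\frac{LD^2}{K^2R^2}+\frac{\delta D^2}{R^2}
 +\min\Bigl\{LD^2,\frac{\sigma D}{\sqrt{NKR}}\Bigr\}
 +\min\Bigl\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt{KR}}\Bigr\}\Bigr]
 \ge\frac{c_2}4\min\{LD^2,\Ts\}.
\]
This proves Theorem~\ref{thm:lower} with $c=c_2/4$.

When $\delta=0$, only instances with identical clients are used, and the bracket is \eqref{eq:wbss} without its logarithm. This proves Corollary~\ref{cor:conj}. For Corollary~\ref{cor:tradeoff}, the same bound gives $\varepsilon\ge c\min\{LD^2/R^2,\sigma D/\sqrt{KR}\}$. The hypothesis $cLD^2/R^2>\varepsilon$ then forces $c\sigma D/\sqrt{KR}\le\varepsilon$.\qed

\end{document}
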